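\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=30mm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}

\title{\bf The Price of Best-Case Lower Bounds in Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A best-case lower bound limits how far an online learner can outperform the best fixed action. Such bounds are known for Follow The Regularized Leader (FTRL), and they can fail once FTRL is linearized. We determine, up to logarithmic factors, which best-case lower bounds can be attained by \emph{any} algorithm. Our main result is the optimal trade-off between worst-case and best-case regret in online convex optimization with first-order feedback. In fixed dimension $d\ge2$, the minimax absolute regret is $\tilde\Theta(T^{(d+2)/(d+4)})$. In dimension $d\ge\log T$, every first-order algorithm with sublinear regret has negative linear regret on some sequence. If the learner may query past losses $Q$ times per round, the optimal dimension-free rate is $\tilde\Theta(\sqrt T+(T^2/Q)^{1/3})$, and for $K$-armed bandits the rate is $\tilde\Theta(K^{1/3}T^{2/3})$. With full information, on the other hand, any algorithm can be given nonnegative regret at all times for an additive cost of $2$. The same rates govern the price of group fairness. The main technical tool is a near-optimal uniform estimator for a sum of adversarial nonsmooth convex functions that queries each function at most once.
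\end{abstract}

\section{Introduction}

Online learning algorithms are usually judged by how large their regret can be. By this standard, one gradient of a convex loss is as good as the whole loss. Online gradient descent (OGD) looks at each loss at a single point, FTRL stores every loss and re-optimizes their sum, and both have regret $O(\sqrt T)$. One can also ask how \emph{negative} the regret can be. An algorithm whose regret is never very negative cannot exploit a changing environment. In exchange, its cumulative loss is essentially determined by that of the best fixed action.

This property matters for fairness. \citet{blum2018preserving} showed that it lets a learner inherit equal error rates across groups from its experts, and that algorithms with low shifting regret cannot do so. Motivated by this, Guzm\'an, Mehta, and Mortazavi (GMM) \citep{guzman2021best} proved \emph{best-case lower bounds} for FTRL with adaptive regularizers. Since the cost of an FTRL iteration grows with time, they considered cheaper methods, and they found an example in which linearized FTRL has regret $-\Omega(T)$. They asked under what conditions such negative regret arises.

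We answer this question at the minimax level. Negative regret is governed by what the learner knows about the cumulative loss function. A learner that can estimate this function uniformly can avoid negative regret, and a learner that reliably keeps its regret near zero must hold such an estimate. So the phenomenon seen by GMM cannot be removed by a better gradient method. The standard feedback models, which all have minimax regret of order $\sqrt T$, have very different best-case behavior.

To our knowledge, earlier best-case results concern particular families of algorithms. Besides GMM, the closest work is that of \citet{gofer2016lower}, who showed that FTRL with a fixed regularizer has nonnegative regret on linear losses. \citet{hoeven2022regret} design algorithms that turn curvature into negative regret. \citet{durmann2026mean} prove a bandit lower bound for the related property of being mean-based. We discuss the precedents for our techniques where we use them.

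Our main contributions are the following.
\begin{enumerate}
\item We give a black-box method that adds a best-case lower bound to any no-regret algorithm, together with a converse (Section~\ref{sec:general}). With full information it makes the regret nonnegative at all times. We also show that best-case lower bounds are necessary, and not only sufficient, for group fairness (Section~\ref{sec:settings}).
\item We find the optimal trade-off for first-order feedback in every dimension (Theorem~\ref{thm:main}). For $d\ge2$, worst-case regret $U$ comes with best-case regret about $-TU^{-2/(d+2)}$, up to the point where the two magnitudes meet. The algorithm (Section~\ref{sec:first-order}) needs no smoothness. The impossibility result (Section~\ref{sec:negative}) holds even for smooth, strongly convex losses.
\item We quantify how much of the iteration cost of FTRL is needed. In high dimension, about $\sqrt T$ queries to past losses per round are necessary and sufficient to match its two-sided guarantee (Sections~\ref{sec:replay} and~\ref{sec:replay-lower}).
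\item We find the optimal trade-off for multi-armed bandits (Section~\ref{sec:bandit}).
\end{enumerate}

We begin with the setting and a precise statement of the main theorem.

\section{Problem Setting and Feedback Models}
\label{sec:problem}

We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max\{x,0\}$, and $x_-=\max\{-x,0\}$. Logarithms are natural. The symbol $C_d$ denotes a constant that depends only on $d$ and may change from line to line. The notation $\tilde\Theta$ hides powers of $\log T$ and, for first-order feedback, factors depending on $d$. For convenience, $T$ is a sufficiently large multiple of $6$.

\paragraph{Problem setting.}
Unless stated otherwise, $\W$ is the unit ball of $\RR^d$. Nature fixes in advance convex $1$-Lipschitz losses $f_1,\dots,f_T\colon\W\to[0,1]$, together with a subgradient $\nabla f_t(w)$ of norm at most $1$ for each $t$ and $w$. Learner knows $T$, may randomize, and plays $w_t\in\W$ in round $t$. Put
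\[
F_t=\sum_{s\le t}f_s,\qquad F_t^*=\min_{\W}F_t,\qquad \hat L_t=\sum_{s\le t}f_s(w_s),\qquad \R_t=\hat L_t-F_t^*.
\]
The worst-case regret of a learner and the magnitude of its best-case regret are
\[
U=\sup\E[\R_T],\qquad B=\sup\E[(\R_T)_-],
\]
where the suprema are over loss sequences. The \emph{minimax absolute regret} is $V_T=\inf\sup\E|\R_T|$, where the infimum is over learners. Since $|x|=x+2x_-$, every learner satisfies
\begin{equation}\label{eqn:abs}
\max\{U,B\}\le\sup\E|\R_T|\le U+2B .
\end{equation}

\paragraph{Feedback.}
With \emph{full information}, Learner sees all of $f_t$ after round $t$. With \emph{first-order feedback}, it sees $f_t(w_t)$ and $\nabla f_t(w_t)$. This model contains OGD, mirror descent, AdaGrad, and linearized FTRL. With \emph{$Q$-replay}, Learner receives first-order feedback and then makes $Q\ge1$ further value-and-subgradient queries, each to any of $f_1,\dots,f_t$ at any point of $\W$.

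\begin{theorem}[Optimal trade-off for first-order feedback]\label{thm:main}
Let $\alpha=2/(d+2)$ for $d\ge2$, and $\alpha=1/2$ for $d=1$.
\begin{enumerate}[label=(\alph*)]
\item There is an absolute constant $c>0$ such that every first-order learner satisfies
\[
U+2B+\sqrt T\ \ge\ c\,T\,(1+U)^{-\alpha}.
\]
\item For each $n\in[\sqrt T,T]$ there is a first-order learner such that on every sequence, with probability $1-O(1/T)$,
\[
-2n-C_d\,T\,n^{-\alpha}\log^2T\ \le\ \R_t\ \le\ 5n\qquad\text{for all }t\le T.
\]
\end{enumerate}
\end{theorem}

As $|\R_T|\le T$, the failure event in (b) changes expectations by only $O(1)$. The theorem has three immediate consequences.
\begin{itemize}
\item In fixed dimension, $V_T=\tilde\Theta(T^{1/(1+\alpha)})$. The exponent is $(d+2)/(d+4)$ for $d\ge2$ and $2/3$ for $d=1$.
\item Among learners with $U=O(\sqrt T)$, the least possible $B$ is $\tilde\Theta(T^{1-\alpha/2})$. For $d\ge2$ the exponent is $(d+1)/(d+2)$.
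\item If $d\ge\log T$, then $(1+U)^{-\alpha}\ge e^{-2}$. Hence $U=o(T)$ forces $B=\Omega(T)$.
\end{itemize}

\section{A general best-case lower bound}
\label{sec:general}

Our method rests on one observation: while Learner plays a fixed action $v$, the quantity $\hat L_t-F_t(v)$ does not change, and it is a lower bound on $\R_t$. To use this, Learner needs a good $v$ and needs to know when to play it.

\begin{definition}
A \emph{tracker} outputs an action $v_t$ and a number $m_t$ after each round $t=0,1,\dots$. It may \emph{claim} some rounds, in which it chooses Learner's action. It is \emph{$\Delta$-accurate} on a run if $F_t(v_t)\le m_t\le F_t^*+\Delta$ for all $t$.
\end{definition}

Uniform estimates give trackers. If $\sup_\W|\hat F_t-F_t|\le\Delta/2$, let $v_t$ minimize $\hat F_t$ and let $m_t=\hat F_t(v_t)+\Delta/2$.

\paragraph{The anchored algorithm.}
Fix a base algorithm $\A$, a tracker, and a threshold $\lambda\in\RR$. We keep an action called the anchor, initially $v_0$. After round $t=0,1,\dots$, compute $\rho_t=\hat L_t-m_t$.
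\begin{itemize}
\item If $\rho_t>\lambda$, set the anchor to $v_t$ and give round $t+1$ to the running copy of $\A$. Start a new copy if none is running.
\item If $\rho_t\le\lambda$, discard the running copy, if any, and play the anchor in round $t+1$.
\end{itemize}
If the tracker claims round $t+1$, its action is played instead and the round is hidden from $\A$.

The next theorem holds for any action set and any losses in $[0,1]$, convex or not.

\begin{theorem}[Best-case lower bound for the anchored algorithm]\label{thm:anchor}
Let $u$ be nonnegative and nondecreasing. Consider a run on which the tracker is $\Delta$-accurate and claims at most $N$ rounds, and on which each copy of $\A$ has regret at most $u(k)$ on its first $k$ rounds, for all $k$. Then for all $t$,
\[
\min\{0,\lambda-1\}-N\ \le\ \R_t\ \le\ \max\{0,\lambda+\Delta+1\}+u(t)+N .
\]
\end{theorem}

\begin{proof}
Accuracy gives $\R_s-\Delta\le\rho_s\le\hat L_s-F_s(v_s)\le\R_s$ for every $s$.

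For the lower bound, let $s\le t$ be the last time with $\rho_s>\lambda$. Every unclaimed round among $s+2,\dots,t$ is played at $v_s$. Round $s+1$ and each claimed round decrease $\hat L-F(v_s)$ by at most $1$. Hence $\R_t\ge\hat L_t-F_t(v_s)\ge\lambda-1-N$. If there is no such $s$, every unclaimed round is played at $v_0$, and $\R_t\ge-N$.

For the upper bound, note that the regret on a union of disjoint sets of rounds is at most the sum of the regrets on these sets. Let $s\le t$ be the last time with $\rho_s\le\lambda$, so that $\R_s\le\lambda+\Delta$. The unclaimed rounds among $s+2,\dots,t$ are the first rounds of a single copy of $\A$. Hence $\R_t\le\lambda+\Delta+1+u(t)+N$. If there is no such $s$, one copy plays all unclaimed rounds, and $\R_t\le u(t)+N$.
\end{proof}

The choice $\lambda=-\Delta-1$ moves the tracker's error entirely to the best-case side:
\begin{equation}\label{eqn:anchor}
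-\Delta-2-N\le\R_t\le u(t)+N .
\end{equation}

Conversely, for convex losses, a learner whose regret is reliably near zero must encode the whole cumulative loss function.

\begin{proposition}\label{prop:converse}
Suppose a full-information or first-order learner for horizon $3T$ has $\Pr(|\R_{3T}|>\Delta)\le\delta$ on every sequence, and let $t\le T$. From $\hat L_t$ and the learner's state after round $t$, one can compute $\hat F$ such that $\sup_\W|\hat F-F_t|\le\Delta+2$ with probability at least $1-(2T+1)^d\delta$.
\end{proposition}

\begin{proof}
Let $\Theta$ be a $1$-net of $T\W$ of size at most $(2T+1)^d$. For each $\theta\in\Theta$, continue a copy of the learner on $2T$ rounds of the loss $\frac12+\ip{\theta}{w}/(2T)$, followed by $T-t$ zero losses. Except with probability $\delta$, its total loss minus $T$ is within $\Delta$ of $\varphi(\theta)=\min_w\{F_t(w)+\ip{\theta}{w}\}$. Now $F_t(x)=\max_{\|\theta\|\le T}\{\varphi(\theta)-\ip{\theta}{x}\}$, with the maximum attained when $-\theta$ is a subgradient of $F_t$ at $x$. The maximand is $2$-Lipschitz in $\theta$. Maximizing its estimate over $\Theta$ therefore gives $\hat F$.
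\end{proof}

The closest relatives of the anchored algorithm are FlipFlop \citep{derooij2014follow} and SMART \citep{banerjee2024smart}. They switch between following the leader and a worst-case algorithm, using the fact that the regret of following the leader is observable and monotone. Their aim is a better upper bound, and they use exact leaders. Following approximate leaders would accumulate errors. We freeze the anchor so that the error $\Delta$ is paid only once.

\section{Best-case lower bounds in particular settings}
\label{sec:settings}

\subsection{Full information}

With full information there is an exact tracker that claims no rounds. Taking $\lambda=1$ in Theorem~\ref{thm:anchor} gives the following.

\begin{corollary}\label{cor:full}
Consider continuous losses in $[0,1]$ on any compact action set. If a full-information algorithm has a nondecreasing anytime regret bound $u\ge0$, then its anchored version satisfies $0\le\R_t\le u(t)+2$ for all sequences and all $t$.
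\end{corollary}

For example, with $K$ experts, Decreasing Hedge has $u(t)=\sqrt{t\log K}$ \citep{chernov2010prediction}. GMM showed that its regret can be $-\Omega(\sqrt t)$. After anchoring, the regret always lies in $[0,\sqrt{t\log K}+2]$.

\subsection{Group fairness}

We use the model of \citet{blum2018preserving} with two groups of $T$ rounds each. The group is announced before each round. Every action is \emph{fair in isolation}, meaning that it has the same total loss on both groups. Learner wants low regret over all $2T$ rounds, and it wants its own losses $\hat L^1,\hat L^2$ on the two groups to be close.

\begin{proposition}\label{prop:fair}
In each feedback model of this paper, the minimax value of $\E\big[(\R_{2T})_++|\hat L^1-\hat L^2|\big]$ lies between $V_T$ and $4V_T$.
\end{proposition}

\begin{proof}
Let $\R^1,\R^2$ be the regrets within the groups. The groups have the same cumulative loss function, so $\R_{2T}=\R^1+\R^2$ and $\hat L^1-\hat L^2=\R^1-\R^2$. The objective is thus at most $2\E|\R^1|+2\E|\R^2|$. Running a separate learner on each group gives the upper bound.

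For the lower bound, present any sequence $f_1,\dots,f_T$ as group 1, and then $T$ copies of $F_T/T$ as group 2. Every action is fair in isolation, and $\R^2\ge0$. Hence $(\R^1)_+\le(\R_{2T})_+$ and $(\R^1)_-\le|\hat L^1-\hat L^2|$. So the objective is at least $\E|\R^1|$, whose supremum is at least $V_T$.
\end{proof}

The upper bound is the interleaving strategy of \citet{blum2018preserving}, and the lower bound is in the spirit of their negative result for shifting algorithms. By Theorem~\ref{thm:main}, no first-order learner in dimension $d\ge\log T$ is both no-regret and asymptotically fair, even if it knows the groups and all its actions are fair.

\subsection{First-order feedback}
\label{sec:first-order}

Theorem~\ref{thm:main}(b) follows from an estimation result.

\begin{theorem}[Uniform estimation from one query per loss]\label{thm:estimate}
For each $n\in[1,T]$ there is a first-order procedure that claims each round independently with probability $\gamma=n/T$ and outputs functions $\hat F_t$ such that, with probability at least $1-1/T$,
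\[
\max_{t\le T}\ \sup_{\W}|\hat F_t-F_t|\le C_d\,T\,n^{-\alpha}\log^2T .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The procedure claims at most $2n$ rounds, except with probability $e^{-n/3}$. Let $\A$ be OGD with step sizes $2/\sqrt k$, for which $u(k)=3\sqrt k$ \citep[Theorem~3.1]{hazan2016introduction}. Now apply \eqref{eqn:anchor}.
\end{proof}

The obstacle in Theorem~\ref{thm:estimate} is nonsmoothness. To estimate $F_t(x)/T$ to accuracy $\varepsilon$, we average over a neighborhood of $x$. For smooth losses a ball of radius $\sqrt\varepsilon$ will do, and there are about $\varepsilon^{-d/2}$ such balls to sample. Near a kink the radius must be $\varepsilon$, and there are $\varepsilon^{-d}$ balls of that size. We instead let the current estimate shape the neighborhoods. We will show that the total bias stays small although Nature may keep adding kinks, and that the sampling cost stays close to $\varepsilon^{-d/2}$.

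\begin{proof}[Proof of Theorem~\ref{thm:estimate}]
Let $C_0\ge4$ be a large constant depending on $d$. Let $\varepsilon$ be the smallest integer power of $4$ with $\varepsilon\ge C_0n^{-\alpha}\log^2T$. We obtain error $\varepsilon T$. If $\varepsilon\ge1$, output $\hat F_t=0$. Otherwise write $\varepsilon=4^{-J}$ and $r=2^{-J}$. Since $\varepsilon\ge4T^{-1/2}$, we have $\varepsilon T\ge4$ and $1\le J\le\log T$.

\paragraph{Extending the losses.}
For $y\in\RR^d$ let $\nu=\nu(y)=\max\{1,\|y\|\}$, and extend each loss by
\[
f(y)=\nu f(y/\nu)+\nu-1 .
\]
For $w\in\W$ put $\beta_w=f(w)-\ip{\nabla f(w)}{w}+1\in[0,3]$. Then
\[
\ip{\nabla f(w)}{y}+\beta_w\nu(y)-1=\nu\big[f(w)+\ip{\nabla f(w)}{y/\nu-w}\big]+\nu-1\le f(y),
\]
with equality for $w=y/\nu$. The left side is convex and $4$-Lipschitz in $y$. So the extension is convex and $4$-Lipschitz, and playing $y/\nu$ reveals a subgradient of it at $y$. We extend the estimates in the same way, by $\hat F_t(y)=\nu\hat F_t(y/\nu)+t(\nu-1)$. An error of at most $\varepsilon T$ on $\W$ then gives an error of at most $2\varepsilon T$ on $2\W$.

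To \emph{probe} a pair $(y,z)$ in round $t$, obtain a subgradient $g$ of $f_t$ at a uniformly random point of the segment $[y,z]$, and return $Y=\ip{g}{y-z}$. Integration along the segment gives $\E Y=f_t(y)-f_t(z)$. Also $|Y|\le4\|y-z\|$.

\paragraph{Nets.}
Let $X$ be an $(\varepsilon/2)$-net of $\W$ with $|X|\le(5/\varepsilon)^d$. Let $\N_0=\{0\}$. For $1\le j\le J$, let $\N_j$ be a maximal $2^{-j}$-separated subset of $\W$, so that $|\N_j|\le(3\cdot2^j)^d$. Give each $z\in\N_j$ a parent $\pi_j(z)\in\N_{j-1}$ within distance $2^{1-j}$. For $x\in X$, choose $z_J(x)\in\N_J$ within distance $r$ of $x$, and put $z_{j-1}(x)=\pi_j(z_j(x))$.

\paragraph{Neighborhoods.}
Write $D_f(x,v)=f(x+v)+f(x-v)-2f(x)$. Starting from $\hat F_0=0$, define for $x\in X$ the symmetric set
\[
\hat M_t(x)=\{v:\ \|v\|\le r,\ D_{\hat F_{t-1}}(x,v)\le7\varepsilon T\}.
\]
If this set has volume zero, replace it by $r\W$. Let $\Lambda=56\cdot13^d(Jd+1)$, and let $\kappa_{t,x}$ be the uniform density on $x+\hat M_t(x)/\Lambda$. For $y\in\RR^d$ and $z\in\N_J$ define
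\[
e_t(y,z)=\max_{x\in X:\,z_J(x)=z}\kappa_{t,x}(y),\qquad Z_t=\sum_{z\in\N_J}\int e_t(y,z)\,dy ,
\]
where an empty maximum is $0$. Note that $e_t(y,z)>0$ implies $\|y-z\|\le2r$.

\paragraph{The estimator.}
In a claimed round, draw a level $j$ uniformly from $\{0,\dots,J+1\}$. Obtain one observation $Y$, and a weight $\omega(x)$ for every $x\in X$, as follows.
\begin{enumerate}[label=(\roman*)]
\item If $j=0$, play $0$. Let $Y=f_t(0)$ and $\omega(x)=1$.
\item If $1\le j\le J$, draw $z$ uniformly from $\N_j$ and probe $(z,\pi_j(z))$. Let $\omega(x)=|\N_j|\,\ind[z=z_j(x)]$.
\item If $j=J+1$, draw $(y,z)$ with density $e_t/Z_t$ and probe $(y,z)$. Let $\omega(x)=\ind[z=z_J(x)]\,Z_t\,\kappa_{t,x}(y)/e_t(y,z)$.
\end{enumerate}
Put $\hat f_t(x)=(J+2)\,\omega(x)Y/\gamma$. In an unclaimed round put $\hat f_t(x)=0$. For $w\in\W$, let $\hat F_t(w)=\sum_{s\le t}\hat f_s(x)$, where $x$ is a fixed nearest point of $X$ to $w$.

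Given the past, the contributions of the levels telescope:
\begin{align*}
\E\hat f_t(x)&=f_t(0)+\sum_{j=1}^J\big[f_t(z_j(x))-f_t(z_{j-1}(x))\big]+\Big[\int\kappa_{t,x}f_t-f_t(z_J(x))\Big]
=\int\kappa_{t,x}f_t .
\end{align*}

Call round $t$ \emph{regular} if $\sup_\W|\hat F_s-F_s|\le\varepsilon T$ for all $s<t$. The following two claims are proved in Appendix~\ref{app:estimate}.

\paragraph{Claim 1:} If round $t$ is regular, then $0\le\sum_{s\le t}\big(\int\kappa_{s,x}f_s-f_s(x)\big)\le\varepsilon T/4$ for all $x\in X$.

\paragraph{Claim 2:} If round $t$ is regular, then $Z_t\le C_dJ^d\varepsilon^{-d/2}$.

\paragraph{Concentration.}
At each level, $\omega(x)$ is nonnegative with mean $1$. In the three cases it is at most $1$, $|\N_j|$, and $Z_t$, while $|Y|$ is at most $1$, $8\cdot2^{-j}$, and $8r$. So in a regular round, given the past,
\begin{align*}
\E\hat f_t(x)^2&\le\frac{J+2}{\gamma}\Big(1+64\sum_{j=1}^J|\N_j|4^{-j}+64Z_t\varepsilon\Big)\le\xi\varepsilon^2,\\
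|\hat f_t(x)|&\le\frac{J+2}{\gamma}\max\Big\{1,\ 8\max_j|\N_j|2^{-j},\ 8Z_tr\Big\}\le\xi\varepsilon,
\end{align*}
where $\xi=C_dJ^{d+1}\varepsilon^{-1/\alpha}/\gamma$. Here we used Claim 2 and $1/\alpha=\max\{2,1+d/2\}$.

Freedman's inequality \citep{freedman1975tail} says that a martingale starting at $0$, with increments bounded by $b$ and total conditional variance at most $v$, leaves $[-a,a]$ with probability at most $2\exp(-a^2/(2v+2ab))$. Regularity of a round is determined before that round. We may therefore apply the inequality to
\[
\sum_{s\le t}\ind[s\text{ is regular}]\Big(\hat f_s(x)-\int\kappa_{s,x}f_s\Big),
\]
with $b=2\xi\varepsilon$, $v=T\xi\varepsilon^2$, and $a=\varepsilon T/4$. The resulting probability is $2e^{-T/(48\xi)}$. Since $2/\alpha\ge d+2$,
\[
\frac T\xi=\frac{n\varepsilon^{1/\alpha}}{C_dJ^{d+1}}\ge\frac{C_0}{C_d}\log T ,
\]
and $C_d$ does not depend on $C_0$. Also $|X|\le(5\sqrt T)^d$. So for large $C_0$, all $|X|$ martingales stay within $\varepsilon T/4$ of zero with probability at least $1-1/T$.

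On this event we argue by induction. Round $1$ is regular. If round $t$ is regular, Claim 1 gives $|\hat F_t-F_t|\le\varepsilon T/2$ on $X$. As $F_t$ is $T$-Lipschitz on $\W$, the error on $\W$ is at most $\varepsilon T$, and round $t+1$ is regular.
\end{proof}

The closest result to Theorem~\ref{thm:estimate} that we know is due to \citet{simchowitz2018adaptive}. They estimate one fixed convex function on an interval from noisy values, and they also allocate samples according to second differences. Our neighborhoods are functional versions of Macbeath regions, and Claim 2 is an analogue of the economic cap covering of \citet{barany1988convex}. Its proof uses a volume-product argument of the kind employed by \citet{arya2012polytope}. Smoothing kernels that depend on past estimates appear in \citet{bubeck2017kernel}, where the goal is low regret rather than uniform accuracy.

\subsection{Replay}
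\label{sec:replay}

Even one query per round to a past loss removes the dependence on the dimension.

\begin{theorem}\label{thm:replay}
In every dimension there is a $Q$-replay learner such that, with probability $1-O(1/T)$,
\[
-O\big(1+(T^2\log T/Q)^{1/3}\big)\le\R_t\le3\sqrt t\qquad\text{for all }t\le T .
\]
The implied constants are absolute.
\end{theorem}

\begin{proof}
Let $\ell=\lceil(T^2\log T/Q)^{1/3}\rceil$ and $q=\lfloor Q\ell/2\rfloor$. For each positive multiple $s$ of $\ell$, use the queries of rounds $s+1,\dots,s+\ell$ as follows. Run OGD on $q$ independent uniform draws from $f_1,\dots,f_s$, and let $v$ be the average iterate. Then estimate $F_s(v)$ from $q$ fresh draws. By the regret bound of OGD, Jensen's inequality, and the Azuma--Hoeffding inequality, both $F_s(v)-F_s^*$ and the estimation error are $O(T\sqrt{(\log T)/q})=O(\ell)$, except with probability $T^{-2}$.

For $s+\ell\le t<s+2\ell$ we have $0\le F_t-F_s\le2\ell$. At these times, output $v_t=v$, and let $m_t$ be the estimate plus a large enough multiple of $\ell$. For $t<2\ell$, output $v_t=0$ and $m_t=2\ell$. This tracker is $O(\ell)$-accurate and claims no rounds. Apply \eqref{eqn:anchor} with OGD as the base algorithm.
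\end{proof}

\section{Negative results}
\label{sec:negative}

We now show that these guarantees cannot be substantially improved. In each construction, Nature raises the losses where Learner is not looking. This raises $F_T^*$ while leaving Learner's loss almost unchanged.

\subsection{Deterministic first-order learners}

The randomization in Theorem~\ref{thm:main}(b) is needed even for $d=1$.

\begin{proposition}\label{prop:deterministic}
Every deterministic first-order learner with $U\le T/100$ has $\R_T\le-T/200$ on some sequence.
\end{proposition}

\begin{proof}
Write $x$ for the first coordinate of $w$. Let $f_t(w)=(1+x)/8$ for $t\le T/3$, and $f_t(w)=(1-x)/8$ afterwards. Let $a$ and $b$ be the averages of Learner's coordinates $x_t$ over these two segments. The regret on the first segment is at most $U$, since Nature could continue with zero losses. So $a+1\le24U/T$. The regret on the whole sequence gives $a-2b+1\le24U/T$. Adding the two, $b-a\ge1-24U/T\ge3/4$.

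The admissible losses $f_t(w)+(x-x_t)^2/8$ produce the same feedback, and hence the same actions and the same cumulative loss. The regret on these losses is at most
\[
U-\frac18\min_x\sum_t(x-x_t)^2\le U-\frac18\cdot\frac{2T}9(b-a)^2\le\frac T{100}-\frac T{64}\le-\frac T{200}.\qedhere
\]
\end{proof}

\subsection{Randomized first-order learners}
\label{sec:randomized}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We may assume $U\le T/8192$, as otherwise the bound holds for small $c$. Set
\[
r=\tfrac1{400}(1+U)^{-1/(d+2)},\ \ \varepsilon=\tfrac{r^2}{32}\quad\text{if }d\ge2;\qquad
r=\tfrac18,\ \ \varepsilon=10^{-5}(1+U)^{-1/2}\quad\text{if }d=1 .
\]
In both cases $r\le1/8$, $\varepsilon\le r^2/32$, and $\varepsilon$ is an absolute constant times $(1+U)^{-\alpha}$.

\paragraph{A rarely visited ball.}
Let $\sigma=1/(8\sqrt d)$. Let the noise vectors $(a_t,z_t)\in\RR\times\RR^d$ be independent, with independent coordinates of density $\sigma^{-1}\cos^2(\pi x/(2\sigma))$ on $[-\sigma,\sigma]$. They have mean zero, and $|a_t|,\|z_t\|\le1/8$. Define
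\[
f_t^0(w)=\tfrac12+\tfrac18\|w\|^2+a_t+\ip{z_t}{w}.
\]
If Nature uses $f^0_t$ in all rounds, comparison with the action $0$ gives $\E\sum_t\|w_t\|^2/8\le U$. So the expected number of rounds with $\|w_t\|\ge1/8$ is at most $512U$.

A maximal $2r$-separated subset of $\{1/4\le\|u\|\le1/2\}$ has at least $(2^{-d}-4^{-d})/(2r)^d\ge(4r)^{-d}/2$ points, by comparing volumes. The open balls of radius $r$ around these points are disjoint and lie in $\{\|w\|\ge1/8\}$. Hence one of the points, $u$, has the property that the number of visits $N=|\{t\le T/2:\|w_t-u\|<r\}|$ satisfies
\begin{equation}\label{eqn:visits}
\E N\le1024\,U(4r)^d .
\end{equation}

\paragraph{Two environments.}
Define the bump $b(w)=\varepsilon\,(1-\|w-u\|^2/r^2)_+^2$. It is continuously differentiable, and $\|\nabla b\|\le2\varepsilon/r$. Off the sphere $\|w-u\|=r$, its Hessian has eigenvalues in $[-4\varepsilon/r^2,8\varepsilon/r^2]\subseteq[-1/8,1/4]$. So $f_t^0+b$ is convex. Both $f_t^0$ and $f_t^0+b$ are $1$-Lipschitz with values in $[0,1]$.

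In the first half of the game, environment $P$ uses $f_t^0$ and environment $P'$ uses $f_t^0+b$. In the second half, both use $\|w-2u\|^2/8$. We also write $P,P'$ for the resulting laws of the transcript of actions and observations. Note that \eqref{eqn:visits} holds under $P$. Let $m=\lfloor4096\,U(4r)^d\rfloor$, so that $m\le2048U\le T/4$. The next claim is proved in Appendix~\ref{app:overlap}.

\paragraph{Claim 3:} The overlap of the two laws satisfies $\int_{\{N\le m\}}\min\{dP,dP'\}\ge1/2$.

\paragraph{Comparing the regrets.}
Let $S$ and $S'$ be the regrets of the action sequence in the two environments when the noise terms are deleted from the losses. Both are functions of the transcript. Both noiseless cumulative losses are convex and have zero gradient at $u$, so both are minimized at $u$. On $\{N\le m\}$ this gives
\[
S-S'=\frac{\varepsilon T}2-\sum_{t\le T/2}b(w_t)\ge\frac{\varepsilon T}4 .
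\]
By Claim 3, $\E_P|S|+\E_{P'}|S'|\ge\varepsilon T/8$.

In either environment, restoring the noise changes the regret by at most $|\sum_t\ip{z_t}{w_t}|+\|\sum_tz_t\|$. Both sums are martingales with increments of norm at most $1/8$, so the expected change is at most $\sqrt T/4$. By \eqref{eqn:abs},
\[
2(U+2B)\ge\E_P|\R_T|+\E_{P'}|\R_T|\ge\varepsilon T/8-\sqrt T/2 .\qedhere
\]
\end{proof}

All losses in this proof are $\frac18$-strongly convex and $\frac12$-smooth, so the bound also holds when $U$ and $B$ are defined over that class alone. In particular, a first-order learner with regret $O(\log T)$ on that class has $B=\Omega(T/\log^\alpha T)$, in every dimension.

\subsection{Learners with replay}
\label{sec:replay-lower}

\begin{theorem}\label{thm:replay-lower}
If $d\ge14Q^2T^2$, then with $Q$-replay, $V_T=\Omega\big(\sqrt T+(T^2/Q)^{1/3}\big)$.
\end{theorem}

The construction hides many hard optimization problems in one loss and reveals which one matters only near the end. Each of them is a sign-guessing problem of the type studied by \citet{braun2017lower}.

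\begin{proof}
The bound $\Omega(\sqrt T)$ is the usual one, obtained from linear losses with independent random signs. For the other term, let $\ell=\lfloor(T^2/(24Q))^{1/3}\rfloor\le T/2$, and assume $\ell\ge1$. Put $k=6Q\ell$ and $p=2(Q+1)T$. We use $p(k+1)\le d$ coordinates, written as $(y,x)\in\RR^p\times\RR^{p\times k}$. Draw independent uniform signs $\sigma_{ij}$ and an independent uniform row $I\in[p]$. Define
\[
h=\max\Big\{0,\ \max_{i,j}\big(y_i/\sqrt k+\sigma_{ij}x_{ij}\big)\Big\},\qquad h'=\max\{h,\ y_I/\sqrt k\}.
\]
The first $T-\ell$ losses equal $h/2$ in one sequence and $h'/2$ in the other. The last $\ell$ losses equal $(1-y_I)/2$ in both. All these losses are admissible.

For the first sequence, take $y_I=1/2$, $x_{Ij}=-\sigma_{Ij}/(2\sqrt k)$, and all other coordinates zero. This point lies in $\W$ and has $h=0$, so $F_T^*\le\ell/4$. For the second sequence, $h'\ge(y_I)_+/\sqrt k$ and $(T-\ell)/\sqrt k\ge\ell$, so $F_T^*\ge\ell/2$.

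A query to $h$ is answered as follows. Scan the pairs $(i,j)$ in decreasing order of $y_i/\sqrt k+|x_{ij}|$, breaking ties in a fixed way, and expose each scanned sign. Stop at the first pair with $\sigma_{ij}x_{ij}=|x_{ij}|$, or when the list ends. No later affine piece exceeds the one at which the scan stops. So the maximum defining $h$ is attained by a scanned piece or by the zero piece. Return the value and gradient of the first such maximizer. A query to $h'$ gets the same answer wherever $h'=h$, which is valid because $h'\ge h$. Elsewhere it gets the value and gradient of $y_I/\sqrt k$.

Consider the run on the first sequence. The answers depend only on exposed signs, so each newly exposed sign stops the scan with conditional probability at least $1/2$. Each query therefore exposes at most $2$ new signs in expectation. The first $T-\ell$ rounds are independent of $I$ and contain at most $(Q+1)T$ queries, counting the played points. In expectation they expose at most $2(Q+1)T/p=1$ sign in row $I$. The remaining rounds expose at most $2Q\ell$ signs in expectation. Since $1+2Q\ell\le k/2$, with probability at least $1/2$ some sign $\sigma_{Ij}$ is never exposed.

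On this event every scan stops before reaching $(I,j)$. So $h\ge y_I/\sqrt k+|x_{Ij}|$, and hence $h'=h$, at every queried point. With the same internal randomness, Learner then receives the same feedback and suffers the same loss on both sequences. Its two regrets differ by at least $\ell/4$. The two expected absolute regrets thus sum to at least $\ell/8$, and $V_T\ge\ell/16$.
\end{proof}

Theorems~\ref{thm:replay} and~\ref{thm:replay-lower} match up to a factor $O(\log^{1/3}T)$. In particular, dimension-free absolute regret $O(\sqrt T)$ requires $Q=\Omega(\sqrt T)$, and it is attained with $Q=O(\sqrt T\log T)$.

\section{Best-case regret for multi-armed bandits}
\label{sec:bandit}

Finally, let the actions be $K$ arms, where $2\le K\le T$. Losses lie in $[0,1]$, and Learner sees only the loss of the arm it plays.

\begin{theorem}\label{thm:bandit}
Every bandit learner satisfies $U+2B+\sqrt T\ge\frac1{40}T\min\{1,\sqrt{K/U}\}$. For each $n\in[\sqrt{KT},T]$, some learner satisfies, with probability $1-O(1/T)$,
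\[
-O\big(n+T\sqrt{K/n}\,\log T\big)\le\R_t\le O\big(n+\sqrt{KT\log T}\big)\qquad\text{for all }t\le T .
\]
In particular, $V_T=\tilde\Theta(K^{1/3}T^{2/3})$.
\end{theorem}

The proof is in Appendix~\ref{app:bandit}. For fixed $K$, it follows that every bandit algorithm with regret $O(\sqrt T)$ has $B=\Omega(T^{3/4})$. By Proposition~\ref{prop:fair}, the optimal joint rate for the average regret and the gap between group error rates is $\tilde\Theta((K/T)^{1/3})$.

\section{Discussion}

We have shown that the cost of a best-case lower bound is the cost of keeping track of the cumulative loss. This cost is negligible with full information. It is polynomial with replay or with bandit feedback on finitely many arms, and it suffers from the curse of dimensionality with first-order feedback. The same holds for group fairness.

Several questions remain. Our rates leave logarithmic gaps, and our limited-feedback algorithms use the horizon. The estimator in Theorem~\ref{thm:estimate} is nearly optimal in its use of feedback, but we have not tried to make it computationally efficient. Our results are also minimax statements: they show that every gradient method with low regret must substantially beat the best action on some sequence. It would be interesting to describe these sequences for a given method, and to learn whether the gain can always be expressed as low regret against a natural class of shifting comparators.

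\appendix

\section{Uniform estimation with first-order feedback}
\label{app:estimate}

We keep the notation from the proof of Theorem~\ref{thm:estimate}. For convex $f$, the function $v\mapsto D_f(x,v)$ is convex, even, nonnegative, and zero at $v=0$. In particular, $D_f(x,v/a)\le D_f(x,v)/a$ for $a\ge1$. Define the true neighborhoods
\[
M_t(x)=\{v:\ \|v\|\le r,\ D_{F_{t-1}}(x,v)\le13\varepsilon T\}.
\]
They decrease with $t$. They contain $\varepsilon\W$, because $D_{F_{t-1}}(x,v)\le8T\|v\|$. In a regular round, $D_{\hat F_{t-1}}(x,v)$ and $D_{F_{t-1}}(x,v)$ differ by at most $6\varepsilon T$ whenever $\|v\|\le r$. Therefore
\begin{equation}\label{eqn:sandwich}
M_t(x)/13\ \subseteq\ \hat M_t(x)\ \subseteq\ M_t(x).
\end{equation}

\begin{proof}[Proof (of Claim 1)]
Fix $x$ and omit it from the notation for the sets. Every round $s\le t$ is regular. By the symmetry of $\hat M_s$ and by \eqref{eqn:sandwich},
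\[
0\le\int\kappa_{s,x}f_s-f_s(x)=\frac1{2\vol\hat M_s}\int_{\hat M_s}D_{f_s}(x,v/\Lambda)\,dv\le\frac{13^d}{2\Lambda\vol M_s}\int_{M_s}D_{f_s}(x,v)\,dv .
\]
For fixed $v$, the rounds $s$ with $v\in M_s$ form an initial segment. The terms $D_{f_s}(x,v)$ for all but the last of these rounds sum to at most $13\varepsilon T$. The last term is at most $8r\le\varepsilon T$. Hence
\begin{equation}\label{eqn:charge}
\sum_s\ind[v\in M_s]\,D_{f_s}(x,v)\le14\varepsilon T .
\end{equation}
Group the rounds into phases by the value of $\lfloor\log_2(\vol(r\W)/\vol M_s)\rfloor$. Since $\varepsilon\W\subseteq M_s\subseteq r\W$ and $r/\varepsilon=2^J$, there are at most $Jd+1$ phases. In a phase that begins at $s_0$, we have $M_s\subseteq M_{s_0}$ and $\vol M_s\ge\frac12\vol M_{s_0}$. By \eqref{eqn:charge}, the phase contributes at most
\[
\frac{13^d}{\Lambda\vol M_{s_0}}\int_{M_{s_0}}14\varepsilon T\,dv=\frac{\varepsilon T}{4(Jd+1)} .
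\]
Summing over the phases proves the claim.
\end{proof}

\begin{proof}[Proof (of Claim 2)]
Write $M(x)=M_t(x)$. At most $5^d$ points of $\N_J$ lie within distance $2r$ of any given $y$. Together with \eqref{eqn:sandwich} and $M(x)/\Lambda\subseteq M(x)$, this gives
\begin{equation}\label{eqn:Z}
Z_t\le(65\Lambda)^d\int\max_{x\in X}\frac{\ind[y-x\in M(x)]}{\vol M(x)}\,dy .
\end{equation}
It remains to bound the integral by $C_d\varepsilon^{-d/2}$. The idea is that $M(x)$ can be small only if there are many approximate subgradients at $x$.

Let $H=F_{t-1}/T+\frac12\|\cdot\|^2$, and let $H^*$ be its convex conjugate. Since $D_H(x,v)=D_{F_{t-1}}(x,v)/T+\|v\|^2$,
\begin{equation}\label{eqn:H}
\{v:D_H(x,v)\le\varepsilon\}\subseteq M(x)\subseteq\{v:D_H(x,v)\le14\varepsilon\}.
\end{equation}
Define $\Gamma(y,\theta)=H(y)+H^*(\theta)-\ip{\theta}{y}\ge0$ and $S(x)=\{\theta:\Gamma(x,\theta)\le\varepsilon\}$. Thus $\theta\in S(x)$ if and only if $H(y)\ge H(x)+\ip{\theta}{y-x}-\varepsilon$ for all $y$. The set $S(x)$ is closed and convex. Taking $y=x+\theta/\|\theta\|$ gives $\|\theta\|\le4+\frac32+\varepsilon$, so $S(x)\subseteq6\W$.

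\emph{Step 1: if $v\notin M(x)$, then $\max_{\theta,\theta'\in S(x)}\ip{\theta-\theta'}{v}\ge\varepsilon/2$.}
Let $\theta_0\in S(x)$ be a subgradient of $H$ at $x$, and put $\phi(s)=H(x+sv)-H(x)-s\ip{\theta_0}{v}$. This function is convex and nonnegative, and $\phi(0)=0$. By \eqref{eqn:H}, $\phi(1)+\phi(-1)>\varepsilon$. After replacing $v$ by $-v$ if necessary, $\phi(1)>\varepsilon/2$. Then $\phi(s)\ge\frac\varepsilon2(s-1)$ for all real $s$. So
\[
x+sv\ \mapsto\ H(x)-\tfrac\varepsilon2+s\big(\ip{\theta_0}{v}+\tfrac\varepsilon2\big)
\]
is an affine minorant of $H$ on a line. By the Hahn--Banach theorem, it extends to an affine minorant on $\RR^d$. The slope $\theta$ of the extension lies in $S(x)$ and satisfies $\ip{\theta-\theta_0}{v}=\varepsilon/2$.

\emph{Step 2: $1/\vol M(x)\le C_d\,\varepsilon^{-d}\vol S(x)$.}
Since $M(x)$ is bounded, Step 1 shows that $S(x)$ has positive width in every direction, so it is a convex body. By John's theorem, $S(x)$ lies in an ellipsoid $\theta_1+A\W$ of volume at most $d^d\vol S(x)$. The maximum in Step 1 is then at most $2\|A^\top v\|$. Hence $M(x)\supseteq\{v:\|A^\top v\|<\varepsilon/4\}$, and
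\[
\vol M(x)\ge\frac{(\varepsilon/4)^d\vol\W}{|\det A|}\ge\frac{(\varepsilon/4)^d(\vol\W)^2}{d^d\vol S(x)} .
\]

\emph{Step 3: integration.}
Let $y=x+v$ with $v\in M(x)$, and let $\theta\in S(x)$. By \eqref{eqn:H},
\[
\Gamma(y,\theta)\le\Gamma(x+v,\theta)+\Gamma(x-v,\theta)=2\Gamma(x,\theta)+D_H(x,v)\le16\varepsilon .
\]
By Step 2, the integrand in \eqref{eqn:Z} is therefore at most $C_d\varepsilon^{-d}\vol\{\theta\in6\W:\Gamma(y,\theta)\le16\varepsilon\}$. For fixed $\theta$, the function $\Gamma(\cdot,\theta)$ is $1$-strongly convex with minimum $0$. Its $16\varepsilon$-sublevel set thus lies in a ball of radius $\sqrt{32\varepsilon}$. By Fubini's theorem, the integral in \eqref{eqn:Z} is at most
\[
C_d\varepsilon^{-d}\int_{6\W}\vol\{y:\Gamma(y,\theta)\le16\varepsilon\}\,d\theta\le C_d\varepsilon^{-d/2}.
\]
Since $\Lambda\le C_dJ$, the claim follows.
\end{proof}

\section{Negative result for randomized first-order learners}
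\label{app:overlap}

\begin{proof}[Proof (of Claim 3)]
We keep the notation of Section~\ref{sec:randomized}. Fix a round in the first half and an action $w$. Under $P$, the observation is an invertible affine function of $(a_t,z_t)$. Under $P'$, it is the same function of $(a_t,z_t)+s(w)$, where
\[
s(w)=\big(b(w)-\ip{\nabla b(w)}{w},\ \nabla b(w)\big).
\]
This shift is zero unless $\|w-u\|<r$. It always satisfies $\|s(w)\|^2\le(\varepsilon+2\varepsilon/r)^2+(2\varepsilon/r)^2\le9\varepsilon^2/r^2$.

Let $\psi$ be the square root of the noise density on $\RR^{d+1}$. It is Lipschitz, and direct integration gives $\int\nabla\psi\nabla\psi^\top=\frac{\pi^2}{4\sigma^2}I$. Hence $\|\psi-\psi(\cdot-s)\|_{L^2}\le\pi\|s\|/(2\sigma)$. The Hellinger affinity of the two observation laws is therefore
\[
\int\psi\,\psi(\cdot-s)=1-\tfrac12\|\psi-\psi(\cdot-s)\|_{L^2}^2\ge1-8\pi^2d\,\|s\|^2\ge1-\delta,\qquad\delta:=720\,d\,\varepsilon^2/r^2 .
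\]
We have $m\delta\le3\cdot10^6\,U\,d\,(4r)^d\varepsilon^2/r^2$. For $d\ge2$ this is at most $3\cdot10^6/(1024\cdot400^2)$, and for $d=1$ it is at most $3\cdot10^6\cdot32\cdot10^{-10}$. In both cases $m\delta\le1/32$.

Let $P''$ be the transcript law in an auxiliary environment that behaves like $P'$, except that the bump is present only during the first $m$ visits. The conditional observation laws under $P$ and $P''$ differ only at these visits. By backward induction over the rounds, if $j$ of these visits remain, the two laws of the remaining transcript have affinity at least $(1-\delta)^j$. So the affinity of $P$ and $P''$ is at least $1-m\delta$. Their total variation distance is then at most $\sqrt{1-(1-m\delta)^2}\le\sqrt{2m\delta}\le1/4$.

The measures $P'$ and $P''$ agree on $\{N\le m\}$. By \eqref{eqn:visits} and Markov's inequality, $P(N\ge m+1)\le1/4$. The overlap on $\{N\le m\}$ is thus at least $1-\frac14-\frac14$.
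\end{proof}

\section{Best-case regret for multi-armed bandits}
\label{app:bandit}

\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
\emph{Lower bound.}
Let arm $1$ have loss $0$, and let the other arms have independent Bernoulli$(1/2)$ losses. If this continues for all $T$ rounds, the other arms are played at most $2U$ times in expectation. So some arm $i\ne1$ is played at most $4U/K$ times in expectation during the first half. Let $\varepsilon=\frac15\min\{1,\sqrt{K/U}\}$. In the first half, environment $P$ uses the losses above, and $P'$ raises the mean of arm $i$ to $\frac12+\varepsilon$. In the second half, both give loss $0$ to arm $i$ and loss $1$ to all other arms.

The relative entropy between the two transcript laws is at most $(4U/K)\cdot3\varepsilon^2\le1/2$. By Pinsker's inequality, their overlap is at least $1/2$. Arm $i$ is always a best arm. So $F_T^*$ has mean $T/4$ under $P$ and $T/4+\varepsilon T/2$ under $P'$, with standard deviation at most $\sqrt T/2$ in both cases. Since $\hat L_T$ is a function of the transcript,
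\[
2(U+2B)\ge\E_P|\R_T|+\E_{P'}|\R_T|\ge\varepsilon T/4-\sqrt T .
\]

\emph{Upper bound.}
The tracker claims each round independently with probability $n/T$, plays a uniformly random arm, and multiplies the observed loss by $KT/n$. By Bernstein's inequality and a union bound, the resulting sums estimate the cumulative losses of all arms at all times to within $O(T\sqrt{K/n}\log T)$, with probability $1-O(1/T)$. With probability $1-O(1/T)$ it also claims at most $2n$ rounds.

Let $\A$ be Exp3.P, tuned for horizon $T$ and confidence $\delta=T^{-3}$. On any fixed sequence its regret is $O(\sqrt{KT\log(K/\delta)})$ with probability at least $1-\delta$ \citep[Theorem~3.2]{bubeck2012regret}. Padding with zero losses gives the same bound on shorter sequences. Condition on the set of claimed rounds, and attach an independent copy of $\A$ to each possible starting time, to be run on the unclaimed rounds from then on. A union bound over starting and ending times shows that we may take $u\equiv O(\sqrt{KT\log T})$ with probability at least $1-1/T$. Now apply \eqref{eqn:anchor}.

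The rate for $V_T$ follows from \eqref{eqn:abs} and the choice $n=K^{1/3}T^{2/3}$.
\end{proof}

\end{document}
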